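# Separating Weak and Strong Policy Learning in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Boosting rests on the theorem that weak learnability implies strong learnability. In supervised learning this holds even when the weak learner works for only one input distribution, provided that it handles every labeling. In this paper, we show that the corresponding statement for Markov decision processes (MDPs) is false. For every fixed γ < 1, we construct a family of two-action MDPs of horizon H and a policy class with the following properties. For every Markov reward, a polynomial-time algorithm closes a γ fraction of the gap between the random policy and the best policy of the class, up to any given additive error. Yet for one reward, every algorithm needs 2^{Ω(H)} episodes to come within a fixed constant of the best policy. The lower bound is unconditional and covers arbitrary output policies. Assuming NP ≠ RP, we obtain two computational separations for more versatile weak learners. One has edge Ω(1/log H) from every start distribution. The other has edge 1/4 in every two-step MDP on its state space, and its lower bound applies to Markov output policies.

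**Keywords:** Boosting, weak learnability, policy search, lower bounds

## 1. INTRODUCTION

A reinforcement learning algorithm often finds a policy that is clearly better than random behavior and clearly worse than the best available one. Supervised learning has a general remedy for this situation. Answering a question of Kearns and Valiant [12], Schapire [19] proved that a learner with a small advantage over guessing can be turned into an accurate one. Kalai and Kanade [11] and Feldman [4] later gave agnostic boosters that keep the input distribution fixed and alter only the labels.

These successes have motivated boosting methods for policies. NPPG [13] and the PolicyBoost method of Yu et al. [21] build additive policies by functional gradient ascent. Yu et al. analyze convergence to the best observed actions on a fixed sample. Brukhim, Hazan and Singh [2] obtain global guarantees from weak *supervised* learners, under coverage and completeness conditions. These works do not tell us whether the principle behind boosting holds in an MDP: if a policy class can be learned weakly, can it be learned strongly?

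There is good reason to expect that it can. Suppose the weak learner is itself a reinforcement learning algorithm, which obtains a fixed fraction of the possible improvement whatever reward it is given. It must then already cope with exploration and delayed reward. A booster could alter the rewards, as agnostic boosters alter the labels, to direct it toward what is still missing.

In this paper, we show that this expectation is wrong, even for a weak learner that obtains 99% of the possible improvement. We exhibit problems that are weakly learnable and not strongly learnable by any method, so the result does not depend on how a booster uses its weak learner. We then strengthen the weak learner in two ways and prove computational separations. The three results are summarized below. In each, the weak learner runs in polynomial time, handles every Markov reward, and returns a member of the policy class.

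| | Weak learner works for | Edge | Strong learning is ruled out for |
|---|---|---|---|
| Theorem 1 | a family of MDPs with a fixed start distribution | any fixed γ < 1 | 2^{o(H)} episodes, any output policy, unconditionally |
| Theorem 2 | a family of MDPs, from every start distribution at every step | Ω(1/log H) | polynomial time, any output policy, unless NP = RP |
| Theorem 3 | every two-step MDP on a given state space | 1/4 | polynomial time, Markov output policies, unless NP = RP |

Theorem 1 is the main result. As far as we know, it is the first separation between weak and strong policy learning in MDPs.

Section 2 gives the definitions and reviews earlier work. Section 3 proves the unconditional separation, and Section 4 proves the computational ones. Section 5 concludes.

## 2. BACKGROUND

### 2.1 Reinforcement Learning and Policy Search

An *environment* has a horizon $H$, a state space for each step, two actions, a start distribution and Markov transition probabilities. A *Markov reward* $r$ pays, at step $h$, a possibly random amount $r_h\in[0,1]$ whose law depends only on $(h,s_h,a_h,s_{h+1})$. The learner plays episodes and observes the states and the rewards.

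A policy chooses each action, possibly at random, from the states and actions so far. It is *Markov* if it uses only the step and the current state, and *open-loop* if it is a fixed sequence of actions. Its value is
$$\rho_r(\pi)=E\Big[\sum_{h=1}^H r_h\ \Big|\ \pi\Big].$$
We write $\pi_0$ for the uniformly random policy. Given a policy class $\Pi$, we write $\rho_r^*=\max_{\pi\in\Pi}\rho_r(\pi)$.

### 2.2 Weak Learning and Boosting

An agnostic weak learner recovers a fraction of the best advantage over random guessing [11, 8, 2]. We apply this definition to the total reward. Families of environments and policy classes are indexed by a size parameter $n$.

**Definition 1**
An algorithm is a *$\gamma$-weak learner* for a family $\mathcal M$ and a class $\Pi$ if, for every environment in $\mathcal M$, every Markov reward $r$ and all $\varepsilon,\delta\in(0,1)$, it returns with probability at least $1-\delta$ a policy $\hat\pi$ with
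$$\rho_r(\hat\pi)-\rho_r(\pi_0)\ \ge\ \gamma\big(\rho_r^*-\rho_r(\pi_0)\big)-\varepsilon. \tag{1}$$
The number $\gamma$ is its *edge*, and a learner with edge 1 is *strong*. The learner is *proper* if $\hat\pi\in\Pi$. It is *efficient* if its running time, and hence its number of episodes, is polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$.

The supervised counterpart is a learner for one input distribution and all randomized labelings. There, any inverse-polynomial edge can be boosted efficiently to edge 1 [11, 4].

### 2.3 Known Guarantees and Lower Bounds

The guarantees of [2] follow the line of conservative policy iteration [10]. They involve a distribution mismatch coefficient and an additive error measuring how far the class is from being closed under policy improvement. Later work improves their sample requirements [5].

On the negative side, policy learning can require superpolynomially many episodes in low-rank MDPs [20] and for classes of small spanning capacity [9]. It can require exponentially many with an exploratory reset distribution [14], even when the class contains an optimal policy [16]. These constructions are based on combination locks and do not supply a weak learner. We borrow their technique of hiding the underlying state behind a random relabeling. The new task is to keep a hard lock in the environment while making *every* reward easy to optimize approximately.

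## 3. AN UNCONDITIONAL SEPARATION

### 3.1 Masked States

Consider an MDP with a finite set $Z$ of *hidden states* at step $h$. To *mask* this step with $b$ bits, fix a bijection
$$\lambda_h:Z\times\{0,1\}^b\to\{1,\dots,|Z|2^b\}.$$
Whenever the process enters the hidden state $\zeta$, it draws a fresh uniform $\omega\in\{0,1\}^b$, and its state is $\lambda_h(\zeta,\omega)$. The result is again a fully observed MDP, because the state determines $\zeta$. The learner does not know $\lambda_h$.

**Lemma 1**
Let $\lambda_h$ be a uniformly random bijection, conditioned on at most $Q$ of its input-output pairs. For any $\zeta$ and a fresh uniform $\omega$, the law of $\lambda_h(\zeta,\omega)$ is within total variation distance $2Q2^{-b}$ of uniform.

*Proof.* With probability at least $1-Q2^{-b}$, the input $(\zeta,\omega)$ is not among the fixed ones. Its image is then uniform on the unused outputs, and this distribution is within $Q2^{-b}$ of uniform. ■

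### 3.2 The Environment

Fix a rational $\gamma\in(0,1)$, and put $p=(1-\gamma)/5$ and $H=3n+1$. We write $\oplus$ for addition modulo 2 and $\langle\cdot,\cdot\rangle$ for the inner product modulo 2. The environment has a secret $\theta\in\{0,1\}^n$.

The hidden state is $(u,z)\in\{0,1\}^n\times\{0,1\}$. Initially $u$ is uniform and $z=0$. The first state displays $u$. All later states, including the terminal one, are masked with $b=2n$ bits.

We split the actions of an episode as $\boldsymbol a=(\alpha,\sigma,v,x)$, where $\alpha,v,x\in\{0,1\}^n$ and $\sigma\in\{0,1\}$. For $i=1,\dots,n$, they act as follows.

| Step | Action | Effect |
|---|---|---|
| $i$ | $\alpha_i$ | $u_i\leftarrow u_i\oplus\alpha_i$ |
| $n+1$ | $\sigma$ | $z\leftarrow\sigma$ |
| $n+1+i$ (writing) | $v_i$ | $z\leftarrow z\oplus u_iv_i$ |
| $2n+1+i$ (reading) | $x_i$ | $z\leftarrow z\oplus u_ix_i$ |

One more random event completes the dynamics. At the end of the last writing step, independently with probability $p$, the hidden state is replaced by $(u',\langle u',\theta\rangle)$ for a fresh uniform $u'$. We call this a *swap*.

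Let $\mathcal M_n$ consist of these environments for all secrets and all masks, and let $\Pi$ be the class of open-loop policies. The *target reward* $R$ pays 1 at the last step if the final value of $z$ is 0, and pays nothing otherwise.

With $\sigma=0$ and $x=v$, the agent wins every episode without a swap. To win the swapped episodes as well, it needs $x=\theta$. The crucial feature is that a swap produces a state distribution that the agent could have produced itself, by playing $\sigma=0$ and $v=\theta$. Any Markov reward that makes the reading actions matter after a swap therefore makes them matter in ordinary episodes too, and those are much more frequent.

### 3.3 Value Decomposition

Fix an environment in $\mathcal M_n$ and an arbitrary Markov reward $r$. For an agent that ignores the masked states, let $\bar r_h(u,z,a)$ be the expected reward at step $h$ given the hidden state and the action.

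For $h\le n+1$, put $c_h(a)=E_u\,\bar r_h(u,0,a)$, with $u$ uniform. For $h>n+1$, write
$$\bar r_h(u,z,a)=f_{h,a}(u)+(-1)^z g_{h,a}(u),\qquad c_h(a)=E_u f_{h,a}(u).$$
Let $\phi_{h,a}=g_{h,a}$ at writing steps and $\phi_{h,a}=(1-p)g_{h,a}$ at reading steps. The Fourier coefficients of a function $\phi$ are $\hat\phi(w)=E_u[\phi(u)(-1)^{\langle u,w\rangle}]$. Finally, define
$$w_h(v,x)=\begin{cases}(v_1,\dots,v_{i-1},0,\dots,0), & h=n+1+i,\\ (v_1\oplus x_1,\dots,v_{i-1}\oplus x_{i-1},v_i,\dots,v_n), & h=2n+1+i.\end{cases}$$

**Lemma 2**
Every open-loop policy $\boldsymbol a=(\alpha,\sigma,v,x)$ has value $\rho_r(\boldsymbol a)=G(\boldsymbol a)+B(x)$, where
$$G(\boldsymbol a)=\sum_{h=1}^H c_h(a_h)+(-1)^\sigma\sum_{h>n+1}\hat\phi_{h,a_h}\big(w_h(v,x)\big), \tag{2}$$
$$B(x)=\frac{p}{1-p}\sum_{h>2n+1}\hat\phi_{h,a_h}\big(w_h(\theta,x)\big). \tag{3}$$

*Proof.* Under an open-loop policy, the current $u$ is uniform at every step, with or without a swap. This gives the terms $c_h(a_h)$.

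If no swap has occurred before step $h>n+1$, then $z=\sigma\oplus\langle u,w_h(v,x)\rangle$ at that step. The conditional expectation of $(-1)^zg_{h,a_h}(u)$ is thus $(-1)^\sigma\hat g_{h,a_h}(w_h(v,x))$. This case has probability 1 at writing steps and $1-p$ at reading steps.

After a swap, $z=\langle u,w_h(\theta,x)\rangle$. This case contributes $p\,\hat g_{h,a_h}(w_h(\theta,x))$ at each reading step. ■

We will show that $G$ can be optimized efficiently. The next lemma shows that ignoring $B$ costs only a $1-\gamma$ fraction of the gap, however small that gap is.

**Lemma 3**
If $G(\boldsymbol a)\ge\max G-\varepsilon$, then $\boldsymbol a$ satisfies Eq.(1).

*Proof.* Let $\bar G$ be the average of $G$ over all action sequences, and let $D=\max G-\bar G$. By Eq.(2),
$$G(\boldsymbol a)-\bar G=L(\alpha,v,x)+(-1)^\sigma N(v,x),$$
where
$$L=\sum_{h\ne n+1}\Big(c_h(a_h)-\frac{c_h(0)+c_h(1)}2\Big),$$
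$$N=\frac{c_{n+1}(0)-c_{n+1}(1)}2+\sum_{h>n+1}\hat\phi_{h,a_h}\big(w_h(v,x)\big).$$
Maximizing over $\sigma$ gives $D=\max(L+|N|)$. Complementing all actions negates $L$, so $\max|L|=\max L\le D$. It follows that $|N|\le D-L\le 2D$ everywhere.

Only the reading steps contribute to the dependence of $N$ on $x$. Hence, by Eq.(3) and $p\le1/5$,
$$|B(x)-B(x')|=\frac p{1-p}\,|N(\theta,x)-N(\theta,x')|\le\frac{4p}{1-p}D\le(1-\gamma)D$$
for all $x,x'$.

We compare $\boldsymbol a$ with the best open-loop policy, and then with $\pi_0$, whose value is the average over open-loop policies. This gives
$$\rho_r(\boldsymbol a)\ge\rho_r^*-(1-\gamma)D-\varepsilon,\qquad \rho_r(\boldsymbol a)\ge\rho_r(\pi_0)+\gamma D-\varepsilon.$$
Multiply the first inequality by $\gamma$ and the second by $1-\gamma$, and add them. The terms in $D$ cancel, leaving Eq.(1). ■

### 3.4 The Weak Learning Algorithm

The function $G$ involves exponentially many Fourier coefficients, but only a few are large. We find these with the algorithm of Goldreich and Levin [6], in the form of Kushilevitz and Mansour [15]. We recall the argument to show that noisy answers suffice.

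**Lemma 4** ([6, 15])
Suppose that, for any chosen $u\in\{0,1\}^n$, we can draw an independent value in $[-1,1]$ with mean $\phi(u)$. In time polynomial in $n$, $1/\eta$ and $\log(1/\delta)$, we can compute a table $\tilde\phi$ with $O(1/\eta^2)$ nonzero entries such that, with probability at least $1-\delta$, $|\tilde\phi(w)-\hat\phi(w)|\le\eta$ for every $w$.

*Proof.* The weight of a prefix $\tau\in\{0,1\}^k$ is
$$\sum_{w\text{ extends }\tau}\hat\phi(w)^2=E\big[\phi(y,t)\phi(y',t)(-1)^{\langle\tau,y\oplus y'\rangle}\big],$$
where $y,y'\in\{0,1\}^k$ and $t\in\{0,1\}^{n-k}$ are independent and uniform. Two queries give a bounded unbiased estimate of this weight.

Grow prefixes one bit at a time. Estimate each weight within $\eta^2/4$, and discard a prefix if its estimate is below $\eta^2/2$. By Parseval's identity, at most $4/\eta^2$ prefixes survive at each length. Every $w$ with $|\hat\phi(w)|>\eta$ survives. Estimate the surviving coefficients within $\eta$ and set the others to zero. Hoeffding's inequality and a union bound give the claimed cost. ■

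Algorithm 1 uses two kinds of episodes.

A *query episode* for $(h,a,u)$, with $h>n+1$, reads the first state $s_1$ and plays $\alpha=s_1\oplus u$, which sets the hidden vector to $u$. It then plays a uniformly random $\sigma$, the action $a$ at step $h$, and 0 at the remaining steps. Its answer is $(-1)^\sigma r_h$.

A *mean episode* for $(h,a)$ plays $a$ at step $h$, a uniformly random $\sigma$ if $h\neq n+1$, and 0 at all other steps. Its answer is $r_h$.

---
**Algorithm 1** Weak learner for $\mathcal M_n$

**Input:** accuracy $\varepsilon$, confidence $\delta$

**Procedure:**

1. Set $\eta=\varepsilon/(12H)$.
2. For all $h>n+1$ and $a$, apply Lemma 4 to query episodes to obtain $\tilde\phi_{h,a}$. Let $F$ be the union of their supports. Set $\tilde\phi_{h,a}(\bot)=0$ for an extra symbol $\bot$.
3. For all $h$ and $a$, estimate the expected answer of a mean episode within $\eta$. Call the estimate $\tilde m_h(a)$.
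4. For each $t\in F\cup\{\bot\}$, put $\tilde c_h^{\,t}(a)=\tilde m_h(a)-\frac p{1-p}\tilde\phi_{h,a}(t)$ at reading steps and $\tilde c_h^{\,t}(a)=\tilde m_h(a)$ elsewhere. Form $\tilde G^t$ by substituting $\tilde c^{\,t}$ and $\tilde\phi$ for $c$ and $\hat\phi$ in Eq.(2). Compute a maximizer $\boldsymbol a^t$ of $\tilde G^t$.
5. Estimate each $\rho_r(\boldsymbol a^t)$ within $\varepsilon/4$ by playing $\boldsymbol a^t$.
6. **return** the candidate with the largest estimate.

---

**Lemma 5**
Algorithm 1 is an efficient proper $\gamma$-weak learner for $\mathcal M_n$ and $\Pi$.

*Proof.* We first check the estimates. If a query episode has no swap before step $h$, its hidden state at that step is $(u,\sigma)$, so its answer has conditional mean $g_{h,a}(u)$. After a swap the hidden state is independent of $\sigma$, and the conditional mean is 0. The answer therefore has mean $\phi_{h,a}(u)$, as Lemma 4 requires.

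The calculation in Lemma 2 shows that a mean episode has expected answer $c_h(a)+\frac p{1-p}\hat\phi_{h,a}(\theta)$ at reading steps, and $c_h(a)$ elsewhere. With polynomially many episodes, all estimates in lines 2, 3 and 5 are accurate with probability at least $1-\delta$. Assume that they are.

Take $t=\theta$ if $\theta\in F$, and $t=\bot$ otherwise. In both cases $\tilde\phi_{h,a}(t)=\tilde\phi_{h,a}(\theta)$ for all $h$ and $a$. Thus $|\tilde c_h^{\,t}(a)-c_h(a)|\le2\eta$, and $|\tilde G^t-G|\le3H\eta=\varepsilon/4$ everywhere. It follows that $G(\boldsymbol a^t)\ge\max G-\varepsilon/2$. The final selection loses at most another $\varepsilon/2$ in value, so Lemma 3 gives Eq.(1).

It remains to carry out line 4 in polynomial time. Let $K=O(H/\eta^2)$ be the number of triples $(h,a,w)$ with $\tilde\phi_{h,a}(w)\ne0$, and put $y=v\oplus x$. A triple contributes to $\tilde G^t$ exactly when $a_h=a$ and $w_h(v,x)=w$.

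- At the $i$-th writing step, this is either impossible or prescribes the prefix $(v_1,\dots,v_i)$.
- At the $i$-th reading step, it prescribes the prefix $(y_1,\dots,y_i)$ and the suffix $(v_i,\dots,v_n)$.

Any $K$ prefix conditions partition $\{0,1\}^n$ into at most $Kn+1$ subcubes on which each condition is constant. These subcubes are the leaves of the completed binary trie of the prefixes. The same holds for suffixes.

Enumerate $\sigma$ and one subcube from each of the three partitions, for the prefixes of $v$, the prefixes of $y$ and the suffixes of $v$. There are at most $2(Kn+1)^3$ cases. In each case, the second sum in $\tilde G^t$ is constant, and each pair $(v_i,x_i)$ is constrained separately. Discard the case if some pair has no allowed value. Otherwise maximize the first sum separately over each $\alpha_i$ and each pair $(v_i,x_i)$. The best case gives $\boldsymbol a^t$. ■

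### 3.5 Hardness of Strong Learning

We grant the strong learner *uniform resets*: it may start an episode at any step, from a uniformly random state of that step. This is the access model of [10, 2]. It covers $\Pi$ well. Under an open-loop policy $(u,\omega)$ is uniform, so the state distribution at every step is at most twice the reset distribution.

**Theorem 1**
Fix a rational $\gamma\in(0,1)$. The family $\mathcal M_n$, of horizon $H=3n+1$, and the open-loop class $\Pi$ have the following properties.

(i) They have an efficient proper $\gamma$-weak learner.

(ii) For the target reward, $\rho_R^*=1$ in every environment. Consider any algorithm, with unlimited computation and uniform resets, that plays fewer than $Q$ episodes and returns an arbitrary policy $\hat\pi$. In some environment of $\mathcal M_n$,
$$E\,\rho_R(\hat\pi)\ \le\ 1-\frac{1-\gamma}{10}+\frac Q{2^n}+\frac{2HQ^2}{4^n}. \tag{4}$$

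In particular, strong learning with $\varepsilon=\delta=(1-\gamma)/40$ requires $2^{\Omega(H)}$ episodes.

*Proof.* Part (i) is Lemma 5. For part (ii), any policy with $\sigma=0$ and $v=x=\theta$ ends with $z=0$ whether or not a swap occurs, so $\rho_R^*=1$.

Draw $\theta$ and all masks independently and uniformly. Run the algorithm, and then play $\hat\pi$ for one test episode from the start distribution. There are at most $Q$ episodes in total. We modify this experiment twice.

First, replace every masked state shown to the agent by an independent uniform label, keeping the hidden dynamics and the rewards. In the original experiment, each mask can be sampled one entry at a time, as its entries are needed. At most $Q$ entries of each mask are used, and at most $HQ$ masked states are shown. By Lemma 1, the two experiments can be coupled to agree except with probability $2HQ^2/4^n$.

Second, replace the final value of $z$ in every swapped episode by an independent fair bit. After the first modification, the vector $u'$ drawn in a swap is independent of everything the agent sees before the final reward. It is therefore independent of the reading actions $x$, and it is not used in any later episode. The final value of $z$ is $\langle u',\theta\oplus x\rangle$, which is already a fair bit unless $x=\theta$. The second and third experiments can thus be coupled to agree until a swapped episode has $x=\theta$.

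In the third experiment, the agent's observations and actions are independent of $\theta$. This includes episodes that start from a reset after the writing steps. The probability that some swapped episode has $x=\theta$ is therefore at most $Q/2^n$. Moreover, the test episode is swapped with probability $p$, and then pays 1 with probability $1/2$. Its expected reward is at most $1-p/2$.

Adding the two coupling errors proves Eq.(4) on average over the environment, and hence for some environment. Finally, a strong learner has $E\,\rho_R(\hat\pi)\ge1-\varepsilon-\delta=1-(1-\gamma)/20$. By Eq.(4), this forces $Q=2^{\Omega(n)}$. ■

Since $\rho_R(\pi_0)\ge1/2$, the weak learner already loses at most $(1-\gamma)/2+\varepsilon$ on the target reward. The theorem says that no procedure with subexponentially many episodes improves this guarantee by more than a factor of about five. Trying all $2^H$ policies gives a strong learner with $2^{O(H)}$ episodes at constant accuracy, so the lower bound is tight up to the constant in the exponent.

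The proof also shows where the supervised argument breaks. A booster would like to focus on the swapped episodes. A reward that remembered the swap and paid only in those episodes would do so, and by the same coupling it would defeat the weak learner too. A Markov reward cannot carry this one bit to the end of the episode.

## 4. DISTRIBUTION-FREE WEAK LEARNERS

Algorithm 1 relies on seeing the first state. A booster might instead hand over control in the middle of an episode, reweight the states, or simulate other dynamics. We now show that weak learners tolerating such changes still need not be boostable in polynomial time.

Encoding constraint satisfaction in unobserved or memoryless control goes back to Papadimitriou and Tsitsiklis [18] and Littman [17]. We combine this idea with masking and three known results. For a graph on $n$ vertices and $x\in\{\pm1\}^n$, let $\mathrm{cut}(x)$ be the fraction of edges cut by $x$, and let $c^*\ge1/2$ be its maximum.

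**(A)** (Charikar and Wirth [3].) For an $n\times n$ matrix $A$ with zero diagonal, a randomized polynomial-time algorithm finds $x\in\{\pm1\}^n$ for which $x^\top Ax$ is at least an $\Omega(1/\log n)$ fraction of its maximum.

**(B)** (Alon and Naor [1].) For a matrix $W$, let $\|W\|=\max_{x,y\in\{\pm1\}^n}x^\top Wy$. A randomized polynomial-time algorithm finds $x,y\in\{\pm1\}^n$ with $x^\top Wy\ge\|W\|/2$.

**(C)** (Håstad [7].) Approximating $c^*$ within any constant factor larger than $16/17$ is NP-hard.

Repetition makes the failure probabilities in (A) and (B) as small as needed. We use (C) in the following form: unless NP = RP, no randomized polynomial-time algorithm achieves, on all graphs,
$$E\,\mathrm{cut}(x)\ge c^*-1/50-o(1). \tag{5}$$
Indeed, Markov's inequality would then give $\mathrm{cut}(x)\ge0.95c^*$ with probability at least $1/5-o(1)$.

In this section the actions are $\pm1$. The strong learner may query a simulator at any state and action. The policy it returns is a stand-alone randomized polynomial-time program.

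### 4.1 Arbitrary Start Distributions

Let the horizon be $n$. The hidden state is $(i,j,\beta)$, with $1\le i<j\le n$ and $\beta\in\{\pm1\}$. Step $i$ sets $\beta\leftarrow a_i$, step $j$ sets $\beta\leftarrow1$, and the other steps change nothing. All states are masked with $n$ bits.

Let $\mathcal M_n'$ contain these dynamics for all masks, with the episode starting at any step from any distribution over the states of that step. Let $\Pi$ be the open-loop class. The target reward $R$ pays 1 at step $j$ if $a_j$ differs from the stored bit $\beta$, and pays nothing otherwise.

**Theorem 2**
The family $\mathcal M_n'$ and the class $\Pi$ have an efficient proper weak learner with edge $\Omega(1/\log n)$. Unless NP = RP, no polynomial-time algorithm achieves $E\,\rho_R(\hat\pi)\ge\rho_R^*-1/100$ throughout $\mathcal M_n'$, even with a simulator and a history-dependent output policy.

*Proof.* Fix any Markov reward, and condition on the start state and all later masking strings. The hidden state at step $h$ depends on at most one earlier action. The expected reward at that step therefore depends on at most two actions. Hence
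$$P(\boldsymbol a)=\rho_r(\boldsymbol a)-\rho_r(\pi_0)$$
is a multilinear polynomial of degree at most two with no constant term.

Each coefficient of $P$ is the expectation, under $\pi_0$, of the total reward times a monomial. Polynomially many episodes thus give a polynomial $\tilde P$ of the same form with $|\tilde P-P|\le\varepsilon/2$ everywhere. Multiply its linear terms by a new variable $a_0$, and apply (A). Negate the resulting assignment, if necessary, so that $a_0=1$. The action sequence obtained satisfies Eq.(1) with $\gamma=\Omega(1/\log n)$.

For the lower bound, take a graph on $n$ vertices. Start at step 1 with $(i,j)$ a uniformly random edge, $\beta=1$, and a fresh masking string. Then $\rho_R(\boldsymbol a)=\mathrm{cut}(\boldsymbol a)$ and $\rho_R^*=c^*$.

Run the supposed algorithm with uniformly random masks. This takes polynomial time if we sample entries of the masks and their inverses only when needed. Then feed $\hat\pi$ independent uniform labels, and let $x$ be its action sequence.

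Only polynomially many mask entries were fixed during training. By Lemma 1, the labels of a true test episode can be coupled, except with probability $o(1)$, with uniform labels independent of the edge. Therefore $E\,\mathrm{cut}(x)\ge E\,\rho_R(\hat\pi)-o(1)$, which gives Eq.(5). ■

### 4.2 Arbitrary Dynamics

Let the horizon be 2, and let each state be a pair consisting of an index in $\{1,\dots,n\}$ and a binary string of length at most $n+1$. For $x,y\in\{\pm1\}^n$, the policy $(x,y)$ plays $x_i$ if the first state has index $i$, and $y_j$ if the second has index $j$. Let $\Pi_2$ be the class of these policies.

**Theorem 3**
The class $\Pi_2$ has an efficient proper weak learner with edge $1/4$ for the family of all two-step environments on this state space. Unless NP = RP, no polynomial-time algorithm that returns a Markov policy achieves $E\,\rho_r(\hat\pi)\ge\rho_r^*-1/100$ for all these environments and all Markov rewards, even with a simulator.

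*Proof.* In any environment, importance weighting gives
$$\rho_r(x,y)=E_{\pi_0}\big[(r_1+r_2)(1+a_1x_i)(1+a_2y_j)\big]=\rho_r(\pi_0)+\mu^\top x+\nu^\top y+x^\top Wy,$$
where $i$ and $j$ are the indices visited. Uniformly random episodes estimate $\mu$, $\nu$ and $W$ well enough to approximate the nonconstant part within $\varepsilon/2$ everywhere. We work with the estimates and form three candidates.

- Taking $x=\mathrm{sign}(\mu)$ and the best response $y$ gains at least $\|\mu\|_1$.
- Taking $y=\mathrm{sign}(\nu)$ and the best response $x$ gains at least $\|\nu\|_1$.
- Taking $(x,y)$ from (B), or $(-x,-y)$ if that is better, gains at least $\|W\|/2$.

No policy in $\Pi_2$ gains more than $\|\mu\|_1+\|\nu\|_1+\|W\|$. The best candidate obtains at least a quarter of this, which proves the first claim.

For the second claim, take a graph and draw the first index $i$ with probability proportional to its degree. With probability $1/2$, set $j=i$ and $\beta=a_1$. Otherwise, let $j$ be a uniformly random neighbor of $i$ and set $\beta=-a_1$. The second state has index $j$, and its string is $\beta$ masked with $n$ bits. The reward is 1 if $a_2=\beta$, and 0 otherwise. For a uniformly random edge $\{k,l\}$,
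$$\rho_r(x,y)=\frac12+\frac18E\big[(x_k-x_l)(y_k-y_l)\big]\le\frac12+\frac12\,\mathrm{cut}(x),$$
with equality when $y=x$. Thus $\rho_r^*=(1+c^*)/2$.

Run the supposed algorithm with a random mask, sampled as needed. Draw each $x_i$ from $\hat\pi$ at the first state with index $i$. Draw each $y_j$ from $\hat\pi$ at a second state with index $j$ and a uniform string. All draws are independent. Since $\hat\pi$ is Markov, Lemma 1 gives $E\,\rho_r(x,y)\ge E\,\rho_r(\hat\pi)-o(1)$. Together with the last display, this yields Eq.(5). ■

The policies built by NPPG, PolicyBoost and the booster of [2] are all Markov, so Theorem 3 applies to their output form for any efficiently computable base models. The restriction is needed. A policy that remembers $(i,a_1,j)$ can be learned as a table, and the best such table is at least as good as every policy in $\Pi_2$.

## 5. CONCLUSION

In this paper, we asked whether the equivalence of weak and strong learning carries over to policy search in MDPs, and showed that it does not. A polynomial-time learner can have any fixed edge below 1 on every Markov reward, while strong learning takes exponentially many episodes. This happens even though the class contains a policy of the largest possible value and the reset distribution covers the class. A general guarantee for boosting policies must therefore assume more than weak learnability of all Markov rewards in the given environment.

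Our theorems do not cover weak learners that handle rewards depending on the whole trajectory, when the boosted policy may also use the whole history. Two questions remain for future work: whether the separation for arbitrary start distributions can be made unconditional, and whether the factor of five in Theorem 1 can be reduced to one.
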